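\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\def\vers{\mathrm{vers}}
\def\E{\mathrm{E}}
\def\B{\mathcal{B}}
\def\V{\mathcal{V}}
\def\F{\mathcal{F}}

\begin{document}
\title{How slowly the Arsie--Frazzoli routing policies learn:\\ uniform demand in light load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arsie and Frazzoli proposed routing policies in which $m$ agents chase randomly generated targets without communicating, and each agent waits at the median of the targets it has served. They concluded that communication affects only the rate of convergence. We show how slow that rate is for their policies, in the light-load limit with uniform demand on the unit square. Suppose the agents start from an optimal deployment, or one within a constant factor of optimal, so that the system time is of order $m^{-1/2}$. For large $m$, with probability arbitrarily close to one, the no-communication policy \emph{raises} the system time to order $m^{-1/8}$ within $O(m^{1/4})$ targets. The system time then stays at exactly that order until at least $\exp(m^{1/50})$ targets have been served. During this period the fleet performs like $m^{1/4}$ well-placed agents. We also consider convergence, from any start, to a given median Voronoi tessellation whose cost is within a constant factor of optimal. For large $m$ we determine the exact exponent of convergence and show that it is $O(1/m)$.
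\end{abstract}

\section{Introduction}
In dynamic vehicle routing, mobile agents must visit targets that appear at random times and places, and the aim is to keep the waiting time of the targets small \cite{BvR,survey}. When targets are rare, this amounts to choosing good waiting positions. If the demand distribution is known and neighbors can communicate, such positions can be sought by a decentralized descent method \cite{FB}.

Arsie and Frazzoli \cite{AF} proposed a policy that needs neither ingredient; see also the later version with Savla \cite{ASF}. All agents chase each target, and between targets each returns to the median of those it has served. The main conclusion of \cite{AF} is that, in light load, the waiting positions approach a critical point of the system time, so that the price of not communicating is paid only in the transient. Simulations with nine agents and uniform demand on a square showed slow convergence of the positions, but a quick approach of the system time to its optimum. To our knowledge, the transient has not been quantified since.

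We quantify it for that same demand, in the light-load limit, for large fleets. Let $H_n$ be the expected wait of the next target after $n$ targets have been served. Its smallest possible value is of order $m^{-1/2}$. Our first result, Theorem~\ref{thm:main}, states that if $H_0=O(m^{-1/2})$ and $m$ is large, then with probability at least $1-\varepsilon$
\[
c\,m^{-1/8}\le H_n\le C\,m^{-1/8}\qquad\text{for all } n \text{ with }\ Cm^{1/4}\le n\le \exp(m^{1/50}).
\]
The constants depend only on $\varepsilon$ and on the constant in the hypothesis. Thus the policy destroys an optimal deployment, loses a factor of order $m^{3/8}$, and needs superpolynomially many targets to recover, if it recovers at all.

Our second result, Theorem~\ref{thm:rate}, concerns the final approach to a given critical configuration $\hat p$ with distinct points, from any start. If the system time $T$ of $\hat p$ is below an absolute constant, we identify the exponent of convergence exactly and show that it is $O(T^2)$. For a near-optimal $\hat p$, the error therefore cannot decay faster than $n^{-O(1/m)}$.

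Both results concern the policies of \cite{AF}, and are not lower bounds for all policies without communication. Neither relies on the convergence statements of \cite{AF}.

Section~\ref{sec:setup} formulates the problem and Section~\ref{sec:policy} describes the policies. Section~\ref{sec:transient} proves the first result. Section~\ref{sec:rate} proves the second and compares both with earlier work. Section~\ref{sec:concl} lists what remains open.

\section{Problem Formulation}\label{sec:setup}
Let $Q=[0,1]^2$. Targets appear at the times of a Poisson process of rate $\lambda$, at independent uniform points $q_1,q_2,\dots$ of $Q$. There are $m$ agents of unit speed, initially at $p(0)\in Q^m$. A target is served when an agent reaches it. We write $|S|$ for area, $\|\cdot\|$ for the Euclidean norm, and $\vers(v)=v/\|v\|$, with $\vers(0)=0$.

For $p\in Q^m$, let $\V_i(p)$ be the set of points of $Q$ whose nearest agent is $i$, with ties broken by index. A target that finds the agents at $p$, with no other target outstanding, has expected system time
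\[
H(p)=\int_Q\min_i\|q-p_i\|\,dq .
\]
The optimal light-load system time is $\min_pH(p)$ \cite{BvR,survey}.

For every measurable set $S$ and every set $P$ of at most $n$ points,
\begin{equation}\label{eq:quant}
\int_S \mathrm{dist}(q,P)\,dq\ \ge\ \frac{|S|^{3/2}}{6\sqrt n},
\end{equation}
because the discs of radius $\sqrt{|S|/(2\pi n)}$ about $P$ cover at most half of $S$. Together with a grid configuration, this gives $\min H=\Theta(m^{-1/2})$.

As in \cite{AF}, a configuration $\hat p$ of distinct points generates a \emph{Median Voronoi Tessellation} (MVT) if each $\hat p_i$ minimizes $x\mapsto\int_{\V_i(\hat p)}\|x-q\|\,dq$. Each $\hat p_i$ is then interior to its cell. Our problem is to determine how $H$ evolves under the policies of \cite{AF}, and how fast the agents can approach an MVT.

\section{Control policy description}\label{sec:policy}
\subsection{The policies and their light-load limit}
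Let $\B_i$ be the set of targets served so far by agent $i$. Call the agent \emph{fresh} if $\B_i=\emptyset$, and \emph{active} otherwise. Under the no-communication policy $\pi_{\rm nc}$, every agent moves toward its nearest outstanding target. When there is none, fresh agents stop, and an active agent moves to the nearest minimizer of its Weber function $x\mapsto\sum_{e\in\B_i}\|x-e\|$. Under the sensor-based policy $\pi_{\rm sb}$, fresh agents follow $\pi_{\rm nc}$, and active agents ignore targets outside their own Voronoi cells.

\begin{definition}[Light-load limit]
In the light-load process, each target appears only after all agents have come to rest. We denote by $p(n)$ the resting positions and by $\B_i(n)$ the served sets after $n$ targets.
\end{definition}

The agents are at rest within time $2\sqrt2$ of an isolated arrival. Hence the actual system follows this process for its first $n$ targets with probability at least $1-3\lambda n$. All results below concern the light-load process. Let $\F_n$ be generated by $q_1,\dots,q_n$, and set
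\[
d_n(q)=\min_i\|q-p_i(n)\|,\qquad \tau_n=d_{n-1}(q_n),\qquad \sigma_n=\sum_{j\le n}\tau_j .
\]
Then $\tau_n$ is the wait of the $n$-th target, and $H_n=H(p(n))=\E[\tau_{n+1}\mid\F_n]$. At step $n$, every fresh agent moves a distance $\tau_n$ toward $q_n$.

\begin{remark}\label{rem:variant}
We follow the verbal definition of $\pi_{\rm sb}$ in \cite[Section 3.2]{AF}. The formula displayed there suggests a variant in which a fresh agent moves only if it is nearest to the target. Theorem~\ref{thm:main} is not claimed for that variant. Theorem~\ref{thm:rate} and its proof apply to it unchanged.
\end{remark}

\subsection{Properties of the median rule}
Part (b) below is the ``be the leader'' inequality of online learning \cite{KV}. Part (c) is an analogue for medians of the logarithmic displacement bound known for running means; see \cite{KL}.

\begin{lemma}\label{lem:median}
Under either policy, the following hold almost surely.
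\begin{itemize}
\item[(a)] $\|p_i(n)-p_i(n-1)\|\le2\tau_n$.
\item[(b)] $\sum_{q_j\in\B_i(n)}\|q_j-p_i(n)\|\le\sum_{q_j\in\B_i(n)}\tau_j$.
\item[(c)] If $\tau_1,\dots,\tau_n\le\rho$ and agent $i$ is active at time $n$, then $p_i(n)$ and all points of $\B_i(n)$ lie within $3\rho\log_2(4n)$ of its first target.
\item[(d)] $\big\|\sum_{e\in\B_i(n)}\vers(p_i(n)-e)\big\|\le1$.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose the agent serving $q_n$ has old Weber function $W$ (zero if it was fresh), old position $p$ and new position $p'$. Then
\[
W(p')+\|p'-q_n\|\le W(p)+\tau_n,\qquad W(p)\le W(p').
\]
The first inequality gives (b) by induction. Together they give $\|p'-q_n\|\le\tau_n$, and hence (a) for this agent. Any other agent travels at most $\tau_n$ and is then projected onto a convex set containing its old position. This completes (a).

For (c), let $x$ and $x'$ be any minimizers for the agent's first $s$ and $s'$ targets, where $s\le s'\le2s$. Sum $\|x-x'\|\le\|x-e\|+\|e-x'\|$ over its first $s$ targets $e$. By (b), $s\|x-x'\|\le(s+s')\rho$. So the position moves at most $3\rho$ per doubling of the number of targets served. Each target is within $\rho$ of the position from which it was served, and (c) follows.

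Part (d) is the first-order condition for a minimizer, since the targets are almost surely distinct.
\end{proof}

\section{Transient performance in light load}\label{sec:transient}
Throughout this section $K$ and $\varepsilon$ are fixed, $H_0\le K/\sqrt m$, and $m$ is large. Positive constants $c,C,c_0,C_1,\dots$ depend only on $K$ and $\varepsilon$. All $o(1)$ terms are uniform over such initial deployments. We put
\[
\kappa=m^{1/4},\qquad h=m^{-1/8},\qquad N=\lfloor\exp(m^{1/50})\rfloor .
\]

\subsection{Overview of the system behavior}
The argument has four steps.
\begin{enumerate}
\item Chasing a common target contracts the region occupied by the fresh agents, at a rate determined by the total waiting time $\sigma_n$.
\item The contraction uncovers part of $Q$, which lengthens the waits and so speeds up the contraction. The fresh agents collapse after order $\kappa$ targets, when only $O(\kappa)$ agents are active.
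\item The agents activated before the collapse keep the system time at $O(h)$. This bound also holds locally, in an averaged sense.
\item The local bound forces the fresh agents to drift away from $\partial Q$. They are therefore activated far from $\partial Q$, and Lemma~\ref{lem:median}(c) keeps them there. A strip of constant width is left to $O(\kappa)$ agents.
\end{enumerate}

\subsection{Motion of the fresh agents}
Define maps of the plane by
\[
f_n(x)=x+\min\{\tau_n,\|q_n-x\|\}\,\vers(q_n-x),\qquad \Phi_n=f_n\circ\dots\circ f_1 .
\]
An agent that is fresh at time $n$ is at $\Phi_n(p_i(0))$. It therefore lies in the compact set $Q_n=\Phi_n(Q)\subseteq Q$.

\begin{lemma}\label{lem:flow}
The map $\Phi_n$ is $1$-Lipschitz, and $1-4\sigma_n\le|Q_n|\le e^{-\sigma_n/\sqrt2}$. For $r\le1$, the $r$-neighborhood of $Q_n$ has area at most $|Q_n|+12r$.
\end{lemma}
\begin{proof}
In polar coordinates about $q_n$, the map $f_n$ sends radius $s$ to $(s-\tau_n)_+$. It is $1$-Lipschitz, and its Jacobian on $Q$ is $(1-\tau_n/s)_+\le1-\tau_n/\sqrt2$. This gives the upper bound on $|Q_n|$. The map $\Phi_n$ is onto and moves points by at most $\sigma_n$. So $Q_n$ contains every point of $Q$ farther than $\sigma_n$ from $\partial Q$, which gives the lower bound.

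Next, $\partial f_n(S)\subseteq f_n(\partial S)$ for every compact $S$. At points other than $q_n$, this holds because $f_n$ maps the complement of a closed disc homeomorphically onto $\mathbb R^2\setminus\{q_n\}$. If $q_n\in f_n(S)\setminus f_n(\partial S)$, the disc meets $S$ but not $\partial S$. It then lies in the interior of $S$, so $q_n$ is interior to $f_n(S)$.

By induction, $\partial Q_n$ lies in the curve $\Phi_n(\partial Q)$, whose length is at most $4$. The $r$-neighborhood of such a curve has area at most $8r+\pi r^2\le12r$.
\end{proof}

\subsection{The time of collapse}
\begin{proposition}\label{prop:early}
There is $c_0\in(0,1)$ such that $k=\lfloor c_0\kappa\rfloor$ satisfies $\Pr[\sigma_k>1/\kappa]\le\varepsilon$.
\end{proposition}
\begin{proof}
Suppose $n\le\kappa$ and $\sigma_n\le1/\kappa$. Let $U$ be the union of the \emph{initial} cells of the at most $n$ active agents. By \eqref{eq:quant}, $|U|^{3/2}\le6\sqrt nH_0$, so $|U|\le C/\kappa$.

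For $x\in Q\setminus U$, the agent initially nearest to $x$ is still fresh, so $d_n(\Phi_n(x))\le d_0(x)$. Since $\Phi_n$ does not increase areas, comparing superlevel sets gives $\int_{\Phi_n(Q\setminus U)}d_n\le H_0$. The rest of $Q$ has area at most $4\sigma_n+|U|$, and $d_n\le d_0+2\sigma_n$ there by Lemma~\ref{lem:median}(a). Hence
\[
H_n\le2H_0+2\sigma_n(4\sigma_n+|U|)\le C/\kappa^2 .
\]
Stop the sequence $\sigma_n$ when it first exceeds $1/\kappa$. Its expectation at time $k$ is then at most $Ck/\kappa^2$. Markov's inequality gives $\Pr[\sigma_k>1/\kappa]\le Cc_0$, with $C$ independent of $c_0$.
\end{proof}

\begin{proposition}\label{prop:collapse}
There is an integer $n_0\in[\kappa,C\kappa]$ such that, with probability at least $1-\varepsilon-o(1)$, we have $|Q_n|\le e^{-c\sqrt\kappa}$ for all $n\ge n_0$.
\end{proposition}
\begin{proof}
Let $L=\lceil D\kappa\rceil$, with a constant $D\ge32$ to be chosen, and let $s_0=L/(8\kappa^2)$. Given the past, each wait is at least $(2\pi m)^{-1/2}$ with probability at least $1/2$. Hence $\sigma_L\ge s_0$ with probability $1-o(1)$.

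For $s\in[s_0,1]$ put $r(s)=\sqrt{s/(24\pi L)}$. Since $sL\ge128$, we have $12r(s)\le s/8$. If $n\le3L$ and $\sigma_n\ge s$, Lemma~\ref{lem:flow} shows that the points within $r(s)$ of some agent have area at most
\[
e^{-s/\sqrt2}+12r(s)+3L\pi r(s)^2\le1-\frac s2+\frac s8+\frac s8 .
\]
Under these conditions, therefore,
\begin{equation}\label{eq:jump}
\Pr[\tau_{n+1}\ge r(s)\mid\F_n]\ge s/4 .
\end{equation}

Among the steps that start with $\sigma_n\in[s,2s)$, at most $2s/r(s)$ can have $\tau_{n+1}\ge r(s)$. By \eqref{eq:jump}, the expected number of $n<2L$ with $\sigma_n\in[s,2s)$ is at most $8/r(s)$. Summing over $s=2^js_0\le1$ gives at most $C\sqrt{L/s_0}=C\sqrt8\,\kappa$, with $C$ absolute. If $\sigma_L\ge s_0$ and $\sigma_{2L}<1$, at least $L$ steps are counted. This event thus has probability at most $C\sqrt8/D$, which is at most $\varepsilon$ for large $D$.

Given $\sigma_{2L}\ge1$, \eqref{eq:jump} with $s=1$ yields $\sigma_{3L}\ge Lr(1)/5\ge c\sqrt\kappa$ with probability $1-o(1)$. Take $n_0=3L$ and apply Lemma~\ref{lem:flow}.
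\end{proof}

\subsection{Global and local upper bounds}
The running average of the waits is almost a supermartingale. This idea goes back to MacQueen's analysis of $k$-means \cite{MacQueen}. We need a version that is uniform in $m$ and can be localized. Below, $\|\cdot\|_s$ is the norm of $L^s(Q)$.

\begin{proposition}\label{prop:energy}
There are a constant $C_1$ and an event $\mathcal G$ of probability at least $1-3\varepsilon$ such that, with $\rho=C_1m^{-1/24}$, the following hold.
\begin{itemize}
\item[(a)] On $\mathcal G$, we have $H_n\le C_1h$ and $\sup_Qd_n\le\rho$ for all $n\ge k$, and $\tau_n\le\rho$ for all $n\ge1$.
\item[(b)] Let $\psi:Q\to[0,1]$ be a nonzero Lipschitz function not depending on $m$. On $\mathcal G$, outside an event of probability $o(1)$,
\[
\int_Q\psi\,d_n\le C_1\|\psi\|_{5/4}\,h\qquad\text{for all } k\le n\le N .
\]
\end{itemize}
\end{proposition}
\begin{proof}
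\emph{Step 1: partitions adapted to the targets.} For $l\ge0$ let $\theta_l=2^{-1-l/4}$. Let $N_n(S)$ count the points $q_1,\dots,q_n$ in $S$. Call a dyadic square $S$ \emph{$l$-full} if $N_n(S)\ge(1-\theta_l)n|S|$ for all $n\ge2^lk$. The process
\[
\exp\big(-\theta_lN_n(S)+n|S|(1-e^{-\theta_l})\big)
\]
is a nonnegative supermartingale, and $1-e^{-\theta}-\theta(1-\theta)\ge\theta^2/2$. By the maximal inequality, $S$ fails to be $l$-full with probability at most $\exp(-2^{l/2}k|S|/8)$.

Starting from $Q$, subdivide a square whenever all four of its children are $l$-full. Each $l$-full square contains one of the first $2^lk$ targets, so this ends in a finite partition into $l$-full squares. Let $R_l(q)$ be the diameter of the square containing $q$. That square has a child that is not $l$-full, so
\[
\E R_l(q)^5\le\sum_{w=1,\frac12,\frac14,\dots}4(\sqrt2w)^5e^{-2^{l/2}kw^2/32}\le C(2^{l/2}k)^{-5/2}.
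\]
Hence, with probability at least $1-\varepsilon$,
\begin{equation}\label{eq:R}
\sum_{l\ge0}\|R_l\|_5\le Ch .
\end{equation}
A square of diameter $R$ contributes $R^7/2$ to $\|R_l\|_5^5$. So \eqref{eq:R} also gives $\sup R_l\le Ch^{5/7}$.

\emph{Step 2: a recursion.} Let $\psi:Q\to[0,1]$ have Lipschitz constant $\Lambda$. Put
\[
H_n^\psi=\int_Q\psi\,d_n,\qquad X_n=\frac1n\sum_{j\le n}\psi(q_j)\tau_j,\qquad \ell_n=\max_i\mathrm{diam}\,\B_i(n).
\]
Multiply the inequality of Lemma~\ref{lem:median}(b) by the maximum of $\psi$ on $\B_i(n)$, and sum over the active agents. Doing the same with $1$ in place of $\psi$, we get
\begin{equation}\label{eq:leader}
\sum_{j\le n}\psi(q_j)d_n(q_j)\le nX_n+\Lambda\ell_n\sigma_n,\qquad \sum_{j\le n}d_n(q_j)\le\sigma_n .
\end{equation}

Let $n$ lie in the block $I_l=[2^lk,2^{l+1}k)$. If $q$ and $q_j$ lie in the same square of the $l$-th partition, then
\[
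\psi(q)d_n(q)\le\big(\psi(q_j)+\Lambda\sup R_l\big)d_n(q_j)+\psi(q)R_l(q).
\]
Average over the targets $q_j$, $j\le n$, in that square, and integrate over $q\in Q$. Fullness, \eqref{eq:leader} and H\"older's inequality give $H_n^\psi\le(1+2\theta_l)X_n+a_n$, where
\[
a_n=2\Lambda(\ell_n+\sup R_l)\frac{\sigma_n}n+\|\psi\|_{5/4}\|R_l\|_5 .
\]

The variables $\xi_{n+1}=\psi(q_{n+1})\tau_{n+1}-H_n^\psi$ are martingale differences, and
\[
X_{n+1}-X_n=\frac{H_n^\psi-X_n+\xi_{n+1}}{n+1}\le\frac{2\theta_lX_n+a_n+\xi_{n+1}}{n+1}.
\]
Let $M^*=\sup_n|\sum_{j=k+1}^n\xi_j/j|$. We have $\sum_{n\in I_l}1/(n+1)\le1$ and $\sum_l\theta_l<\infty$. The discrete Gronwall inequality therefore gives, for every $n'\ge k$,
\begin{equation}\label{eq:gronwall}
\max_{k\le n\le n'}(X_n+H_n^\psi)\le C\Big(X_k+M^*+\sum_{l:\,2^lk\le n'}\ \max_{n\in I_l,\,n\le n'}a_n\Big).
\end{equation}

\emph{Step 3: the global bound.} Take $\psi=1$, so that $\Lambda=0$. Doob's inequality gives $\E(M^*)^2\le8/k$, so $M^*\le Ch$ with probability at least $1-\varepsilon$. Let $\mathcal G$ be the intersection of this event, the event \eqref{eq:R}, and $\{\sigma_k\le1/\kappa\}$. On $\mathcal G$, \eqref{eq:gronwall} gives $H_n+\sigma_n/n\le Ch$ for all $n\ge k$. Since $d_n$ is $1$-Lipschitz, $H_n\ge c(\sup d_n)^3$. Also $\tau_n\le1/\kappa$ for $n\le k$. This proves (a).

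\emph{Step 4: the local bound.} Take $\psi$ as in (b). On $\mathcal G$ we have $X_k=o(h)$. Multiplying $\xi_j$ by the indicator of $\{\sup d_{j-1}\le\rho\}$ changes nothing on $\mathcal G$, and after this change $\E(M^*)^2\le4\rho^2/k$. Thus $M^*\le\sqrt\rho\,h=o(h)$ on $\mathcal G$, outside an event of probability $O(\rho)$.

By Lemma~\ref{lem:median}(c), $\ell_n\le C\rho\log N$ for $n\le N$, and there are $O(\log N)$ blocks. The terms containing $\Lambda$ therefore contribute to \eqref{eq:gronwall} at most
\[
C\Lambda\rho(\log N)^2h=O(m^{-1/24+1/25})\,h=o(h).
\]
By \eqref{eq:R}, the remaining terms contribute at most $C\|\psi\|_{5/4}h$, with $C$ independent of $\psi$. This proves (b) if $C_1$ is large enough.
\end{proof}

\subsection{Confinement and the lower bound}
The fresh agents drift toward regions where waits are long, so symmetry alone does not keep them away from $\partial Q$. We compare the two pulls on an agent within distance $b$ of a side. The pull toward that side is $O(b^{8/5}h)$, while the pull from the opposite side is at least of order $b^{3/2}h$. The second is larger when $b$ is small.

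\begin{theorem}[Fourth-root law]\label{thm:main}
For all $K,\varepsilon>0$ there are $c,C,m_0>0$ with the following property. Consider the light-load process of $\pi_{\rm nc}$ or $\pi_{\rm sb}$, as defined in Section~\ref{sec:policy}, with uniform demand on $Q$. Suppose $m\ge m_0$ and $H_0\le K/\sqrt m$. Then, with probability at least $1-\varepsilon$,
\[
c\,m^{-1/8}\le H_n\le C\,m^{-1/8}\qquad\text{for all } Cm^{1/4}\le n\le\exp(m^{1/50}),
\]
and at each of these times at most $Cm^{1/4}$ agents are within distance $c$ of $\partial Q$.
\end{theorem}
\begin{proof}
Let $b\in(0,1/5]$ be a constant, to be chosen below. Write $q=(q^1,q^2)$. For $t\in b\mathbb Z\cap[0,1]$ put
\[
\psi_t(q)=\min\Big\{1,\frac{2b}{|q^2-t|}\Big\}\cdot\min\Big\{1,\Big(2-\frac{q^1}b\Big)_+\Big\}.
\]
Let $\Psi$ be the finite family of these functions and their images under the symmetries of $Q$. Each is Lipschitz and satisfies $\int\psi^{5/4}\le40b^2$, so $\|\psi\|_{5/4}\le20b^{8/5}$.

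Put $z_i(n)=\Phi_n(p_i(0))$ for every $i$, whether or not agent $i$ is still fresh. For $n_0\le n\le N$ consider two $\F_n$-measurable conditions:
\begin{itemize}
\item[(i)] $|Q_n|\le b/32$; $\max\{\tau_1,\dots,\tau_n,\sup d_n\}\le\rho$; $H_n\le C_1h$; and $\int\psi d_n\le20C_1b^{8/5}h$ for all $\psi\in\Psi$.
\item[(ii)] If $n\ge2n_0$, every $z_i(n)$ is at distance at least $b/2$ from $\partial Q$.
\end{itemize}
Let $\nu$ be the first such $n$ at which a condition fails, with $\nu=N+1$ if there is none. By Propositions~\ref{prop:collapse} and~\ref{prop:energy}, (i) holds throughout $[n_0,N]$ with probability at least $1-4\varepsilon-o(1)$.

\emph{Step 1: the boundary strips are poorly served.} Let $n_0\le n<\nu$. Consider an agent activated at a step in $(2n_0,n]$. By (ii), its first target is at distance at least $b/2-\rho$ from $\partial Q$. By Lemma~\ref{lem:median}(c) and $\rho\log N=o(1)$, the agent is still at distance at least $b/3$ from $\partial Q$. There are at most $2n_0$ other active agents, and all fresh agents lie in $Q_n$.

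Let $S$ be the strip of width $b/4$ along one side of $Q$, and let $r=\sqrt{b/(32\pi n_0)}$. For large $m$, the points of $S$ within $r$ of an agent have area at most
\[
2n_0\pi r^2+|Q_n|+12r\le b/8 .
\]
Consequently
\begin{equation}\label{eq:strip}
\int_Sd_n\ge br/8\ge c_1b^{3/2}h ,
\end{equation}
where $c_1$ does not depend on $b$.

\emph{Step 2: inward drift.} Fix $i$. Write $z_i(n)=(y_n,u_n)$ and $\Delta=y_{n+1}-y_n$. Suppose $n_0\le n<\nu$ and $y_n\le b$.

A target $q$ in the strip along the right side gives $\Delta\ge d_n(q)/2$, because $(1-5b/4)/\sqrt2\ge1/2$. A target can give $\Delta<0$ only if $q^1<b$, and in that case
\[
-\Delta\le d_n(q)\min\{1,b/|q^2-u_n|\}\le d_n(q)\psi_t(q),
\]
where $t$ is a grid point within $b$ of $u_n$. By (i) and \eqref{eq:strip},
\[
\E[\Delta\mid\F_n]\ge\big(\tfrac12c_1b^{3/2}-20C_1b^{8/5}\big)h=:c_2h .
\]
Fix $b$ so small that $c_2>0$.

\emph{Step 3: confinement.} We use an exponential drift bound in the manner of Hajek \cite{Hajek}. Before time $\nu$, we have $|\Delta|\le\rho$ and $\E[\Delta^2\mid\F_n]\le C_1\rho h$. Put
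\[
\beta=\rho^{-1}\min\{1,c_2/(2C_1)\},\qquad\alpha=\beta c_2h/2 .
\]
Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, Step 2 gives $\E[e^{-\beta\Delta}\mid\F_n]\le1-\alpha$ when $n<\nu$ and $y_n\le b$. When $n<\nu$ and $y_n>b$, we have $e^{-\beta y_{n+1}}\le e^{1-\beta b}$. So $v_n=\E[e^{-\beta y_n};\,\nu\ge n]$ satisfies
\[
v_{n+1}\le(1-\alpha)v_n+e^{1-\beta b},\qquad v_{n_0}\le1 .
\]
Because $hn_0\to\infty$, we have $\alpha n_0\ge\beta b$ for large $m$. Hence $v_n\le4e^{-\beta b}/\alpha$ for $2n_0\le n\le N$.

Apply Markov's inequality and sum over $n$, over $i$, and over the four sides. The probability that $\nu\le N$ and (ii) fails at time $\nu$ is at most $16mNe^{-\beta b/2}/\alpha$. This is $o(1)$, since $\beta\ge cm^{1/24}$, $\log N\le m^{1/50}$, and $1/\alpha$ is polynomial in $m$.

Thus $\nu=N+1$ with probability at least $1-4\varepsilon-o(1)$. On this event, (i), (ii) and Step 1 give all the claims for $2n_0\le n\le N$. It remains to replace $\varepsilon$ by $\varepsilon/5$.
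\end{proof}

\begin{remark}
The theorem covers optimal deployments and grids. It also covers independent uniform initial positions, by Markov's inequality, since then $\E H_0=O(m^{-1/2})$. Taking $\varepsilon=1/2$ shows that the unconditional mean wait $\E\tau_{n+1}$ is at least $cm^{3/8}$ times the optimum throughout the stated range.
\end{remark}

\section{The rate of convergence in light load}\label{sec:rate}
Theorem~\ref{thm:main} uses the motion of the fresh agents. We now show that the median rule is slow by itself. In this section $m$ is fixed, $p(0)$ is arbitrary, and $\hat p$ is a fixed configuration generating an MVT. Constants may depend on $\hat p$ unless they are called absolute.

\subsection{The spectral gap of a median Voronoi tessellation}
For $x,y\in Q^m$ define $g(x,y)\in\mathbb R^{2m}$ by
\[
g_i(x,y)=\int_{\V_i(y)}\vers(x_i-q)\,dq .
\]
Near $\hat p$ we have $\nabla H(p)=g(p,p)$, and $g(\hat p,\hat p)=0$. For points $x,x',q$ of the plane,
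\begin{equation}\label{eq:vers}
\|\vers(x-q)-\vers(x'-q)\|\le2\|x-x'\|/\|x'-q\| .
\end{equation}
So $g$ is Lipschitz in its first argument, uniformly in the second.

\begin{lemma}
The map $g$ is $C^1$ near $(\hat p,\hat p)$. The matrix $A=\partial_xg(\hat p,\hat p)$ is symmetric positive definite, and $B=-\partial_yg(\hat p,\hat p)$ is symmetric positive semidefinite. In particular $\nabla^2H(\hat p)=A-B$.
\end{lemma}
\begin{proof}
The derivative $\partial_xg$ is block diagonal, with positive definite blocks
\[
A_i=\int_{\V_i(y)}\frac{I-uu^T}{\|x_i-q\|}\,dq,\qquad u=\vers(x_i-q).
\]
These are continuous in $(x,y)$ by uniform integrability.

If $y$ moves with velocity $w$, the edge $\Gamma_{ij}$ between cells $i$ and $j$ moves out of cell $i$ with normal velocity
\[
\eta_{ij}(w)=\frac{(q-y_i)\cdot w_i-(q-y_j)\cdot w_j}{\|y_i-y_j\|}.
\]
Thus $\partial_yg_i\,w=\sum_j\int_{\Gamma_{ij}}\vers(x_i-q)\,\eta_{ij}(w)\,ds$. For fixed $i$, the bisectors and the sides of $Q$ lie on distinct lines, which stay away from $x_i$. So this expression is continuous near $(\hat p,\hat p)$. Pairing the two sides of each edge gives
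\[
v^TBw=\sum_{i<j}\int_{\Gamma_{ij}}\eta_{ij}(v)\,\eta_{ij}(w)\,\frac{\|\hat p_i-\hat p_j\|}{\|q-\hat p_i\|}\,ds .\qedhere
\]
\end{proof}

\begin{definition}[Spectral gap]
The spectral gap of $\hat p$ is
\[
\gamma=\gamma(\hat p)=\min_{v\ne0}\frac{v^T(A-B)v}{v^TAv}.
\]
\end{definition}

The matrix $G=A^{-1}B$ is self-adjoint for the inner product defined by $A$. Its eigenvalues are nonnegative, and the largest is $1-\gamma$.

\begin{proposition}\label{prop:gap}
There is an absolute constant $C_0$ such that $\gamma(\hat p)\le C_0H(\hat p)^2$ for every $m$ and every MVT of $Q$.
\end{proposition}
\begin{proof}
Write $T=H(\hat p)$. Since $\gamma\le1$, we may assume $T\le1/64$. Fix two smooth divergence-free vector fields, compactly supported in the interior of $Q$, that equal $(1,0)$ and $(0,1)$ respectively on $Q'=[1/8,7/8]^2$.

Let $f$ be one of them, let $\Theta_t$ be its flow, and put $v=(f(\hat p_i))_i$. The flow preserves $Q$ and preserves area, so
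\[
H(\Theta_t\hat p)\le\sum_i\int_{\V_i(\hat p)}\|\Theta_tq-\Theta_t\hat p_i\|\,dq,
\]
with equality at $t=0$. The vector $w(t)=\Theta_tq-\Theta_t\hat p_i$ satisfies $\|\dot w\|+\|\ddot w\|\le C\|w\|$. So the second derivative of $\|w\|$ is bounded in modulus by an absolute constant times $\|w\|$. Comparing second derivatives at $t=0$, and using $\nabla H(\hat p)=0$, gives $v^T(A-B)v\le CT$ with $C$ absolute.

Let $U$ be the union of the cells whose generators lie in $Q'$. Points of $[1/4,3/4]^2\setminus U$ are at distance at least $1/8$ from every generator, so $|U|\ge1/4-8T\ge1/8$. By Cauchy--Schwarz, the sum of $v^TAv$ over the two fields is at least
\[
\sum_{\hat p_i\in Q'}\mathrm{tr}\,A_i=\int_U\frac{dq}{\min_i\|q-\hat p_i\|}\ge\frac{|U|^2}T\ge\frac1{64T}.
\]
One of the two fields therefore has Rayleigh quotient at most $128CT^2$.
\end{proof}

\subsection{An equation for the waiting positions}
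For $x\in Q^m$ define a martingale $M_n(x)$ with components
\[
M_{n,i}(x)=\sum_{e\in\B_i(n)}\vers(x_i-e)-\sum_{j=0}^{n-1}g_i(x,p(j)).
\]
Lemma~\ref{lem:median}(d) then reads
\begin{equation}\label{eq:volterra}
\sum_{j<n}g(p(n),p(j))+M_n(p(n))=O(1).
\end{equation}

We use Freedman's inequality \cite{Freedman}. If a real martingale starts at zero, has increments bounded by $R$, and has conditional variances summing to at most $V$, then it exceeds $t$ in modulus with probability at most $2\exp(-t^2/(2V+2Rt))$.

\begin{lemma}\label{lem:noise}
Let $0<a<1/2$. Almost surely,
\[
\sup_x\|M_n(x)\|=O(\sqrt n\log n),\qquad\sup_{\|x-\hat p\|\le n^{-a}}\|M_n(x)-M_n(\hat p)\|=o(\sqrt n).
\]
\end{lemma}
\begin{proof}
The component $M_{n,i}(x)$ depends on $x$ only through $x_i$. Take an $n^{-2}$-net of $Q$ with $O(n^4)$ points. The probability that some net point has seven of the first $n$ targets within distance $1/n$ is $O(n^{-3})$. By Borel--Cantelli and \eqref{eq:vers}, for all large $n$, replacing $x_i$ by the nearest net point changes $M_{n,i}$ by $O(1)$.

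For the first claim, apply Freedman's inequality at each net point with $V=O(n)$ and $t=\sqrt n\log n$. For the second, apply it to $M_{n,i}(x)-M_{n,i}(\hat p)$ at the net points within $2n^{-a}$ of $\hat p_i$. Here \eqref{eq:vers} gives $V=O(n^{1-a})$, and we take $t=n^{1/2-a/4}$. In both cases the union bounds are summable in $n$.
\end{proof}

\subsection{The exact exponent}
Equation \eqref{eq:volterra} involves the whole past, and its nonlinear terms may be much larger than the noise. We therefore linearize the \emph{difference} of two runs of the process, and estimate it by the Lyapunov--Perron method.

\begin{proposition}\label{prop:slow}
If $\gamma<1/2$ and $a>\max\{\gamma,0\}$, then $\Pr\big[\|p(n)-\hat p\|=O(n^{-a})\big]=0$.
\end{proposition}
\begin{proof}
After decreasing $a$, it suffices to treat $a<1/2$ and the event $\mathcal E$ that $\|p(n)-\hat p\|\le n^{-a}$ for all large $n$. By \eqref{eq:volterra} and Lemma~\ref{lem:noise}, almost surely on $\mathcal E$,
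\[
r_n:=\sum_{j<n}g(p(n),p(j))+M_n(\hat p)=o(\sqrt n).
\]
Fix a small $\delta>0$. Let $\mathcal E_J$ be the event that $\|p(n)-\hat p\|\le n^{-a}$ and $\|r_n\|\le\delta\sqrt n$ for all $n\ge\sqrt J$. Then $\Pr[\mathcal E_J]\to\Pr[\mathcal E]$ as $J\to\infty$. Constants below do not depend on $\delta$ or $J$.

\emph{Step 1: two runs.} Let a second run, marked by primes, share the first $J$ targets and use independent targets afterwards. Conditioning on $\F_J$ and using Jensen's inequality gives $\Pr[\mathcal E_J\cap\mathcal E_J']\ge\Pr[\mathcal E_J]^2$. Put
\[
\Delta_n=p(n)-p'(n),\qquad Y_n=\sum_{j<n}\Delta_j,\qquad Z_n=-A^{-1}\big(M_n(\hat p)-M_n'(\hat p)\big).
\]
All three vanish for $n\le J$.

Work on $\mathcal E_J\cap\mathcal E_J'$, with $J$ large in terms of $\delta$, and expand $r_n-r_n'$ for $n\ge J$. For the terms with $j\ge\sqrt J$, use the continuity of the derivative of $g$ at $(\hat p,\hat p)$. The remaining terms have $p(j)=p'(j)$ and total $O(\sqrt J\|\Delta_n\|)$. The result is
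\begin{equation}\label{eq:diff}
n\Delta_n=GY_n+Z_n+e_n,\qquad\|e_n\|\le C\delta\Big(\sqrt n+n\|\Delta_n\|+\sum_{j<n}\|\Delta_j\|\Big).
\end{equation}

\emph{Step 2: a constraint on the noise.} Choose $\omega$ with $1-a<\omega<\min\{1,1-\gamma\}$ that is not an eigenvalue of $G$. Note that $\omega>1/2$. For a sequence $f$, let
\[
\|f\|_*=\sup_{n\ge J}J^{-1/2}(J/n)^\omega\|f_n\| .
\]
The quantity $D=\|(n\Delta_n)_n\|_*$ is finite because $\|\Delta_n\|\le2n^{-a}$. Summation gives $\|Y\|_*\le CD$, and \eqref{eq:diff} gives $\|e\|_*\le C\delta(1+D)$.

Let $y_n$ and $f_n$ be the coordinates of $Y_n$ and $Z_n+e_n$ along a vector of an eigenbasis of $G$, with eigenvalue $\mu$. Then $y_{n+1}=(1+\mu/n)y_n+f_n/n$, so
\[
\frac{y_n}{\Pi_n}=\sum_{j=J}^{n-1}\frac{f_j}{j\Pi_{j+1}},\qquad\Pi_n=\prod_{j=J}^{n-1}\Big(1+\frac\mu j\Big)=\big(1+O(1/J)\big)\Big(\frac nJ\Big)^\mu .
\]
If $\mu<\omega$, this gives $\|y\|_*\le C\|f\|_*$ directly. If $\mu>\omega$, then $y_n/\Pi_n\to0$, and hence
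\begin{equation}\label{eq:zero}
\sum_{j\ge J}\frac{f_j}{j\Pi_{j+1}}=0 .
\end{equation}
In that case $y_n/\Pi_n$ is minus the tail of this series, and again $\|y\|_*\le C\|f\|_*$.

Returning to \eqref{eq:diff}, we obtain $D\le C\|Z\|_*+C\delta(1+D)$. For small $\delta$, it follows that $\|e\|_*\le C\delta(1+\|Z\|_*)$.

Now take $\mu=1-\gamma$, and let $z_n$ be the corresponding coordinate of $Z_n$. Since $\mu/(j\Pi_{j+1})=1/\Pi_j-1/\Pi_{j+1}$, summation by parts in \eqref{eq:zero} shows that
\begin{equation}\label{eq:small}
S_J:=\frac1{\sqrt J}\sum_{t>J}\frac{z_t-z_{t-1}}{\Pi_t}\qquad\text{satisfies}\qquad|S_J|\le C\delta(1+\|Z\|_*) .
\end{equation}

\emph{Step 3: the constraint is unlikely.} The martingale $Z$ has bounded increments. Doob's inequality on the blocks $[2^lJ,2^{l+1}J]$ gives $\E\|Z\|_*^2\le C\sum_l2^{(1-2\omega)l}\le C$. So, outside an event of probability $C\delta$, \eqref{eq:small} forces $|S_J|\le C\sqrt\delta$.

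We can write $z_t-z_{t-1}=\chi(q_t,p(t-1))-\chi(q_t',p'(t-1))$. Here $\chi(q,y)$ is a fixed nonzero linear functional of the vector $\big(1_{\V_i(y)}(q)\,\vers(\hat p_i-q)\big)_i$, minus its mean over $q$. The map $y\mapsto\chi(\cdot,y)\in L^2(Q)$ is continuous at $\hat p$. Also $\chi(\cdot,\hat p)\ne0$, because $\vers(\hat p_i-q)$ takes every direction on $\V_i(\hat p)$.

Let $\hat S_J$ be defined as $S_J$, with $\hat p$ in place of $p(t-1)$ and $p'(t-1)$. It is a weighted sum of bounded, centered, independent and identically distributed variables. The weights are at most $J^{-1/2}$, and the sum of their squares tends to $1/(2\mu-1)$. By Lindeberg's theorem, $\hat S_J$ tends in law to a nondegenerate normal variable.

In $S_J-\hat S_J$, multiply the $t$-th term by the indicator that both $p(t-1)$ and $p'(t-1)$ are within $J^{-a}$ of $\hat p$. This changes nothing on $\mathcal E_J\cap\mathcal E_J'$, and the resulting martingale sum tends to zero in $L^2$. Therefore
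\[
\Pr[\mathcal E]^2\le\limsup_{J\to\infty}\Pr[\mathcal E_J\cap\mathcal E_J']\le C\sqrt\delta .
\]
Let $\delta\to0$.
\end{proof}

\begin{theorem}[Rate of convergence]\label{thm:rate}
Consider the light-load process of either policy, with uniform demand on $Q$ and any initial deployment. Let $\hat p$ generate an MVT with $\gamma(\hat p)<1/2$. Almost surely on the event $p(n)\to\hat p$,
\[
\limsup_{n\to\infty}\frac{\log\|p(n)-\hat p\|}{\log n}=-\max\{\gamma(\hat p),0\}\ \ge\ -C_0H(\hat p)^2 .
\]
If $H(\hat p)\le K/\sqrt m$ and $m>2C_0K^2$, the hypothesis on $\gamma$ holds automatically, and the right side is at least $-C_0K^2/m$.
\end{theorem}
\begin{proof}
By Propositions~\ref{prop:gap} and~\ref{prop:slow}, it remains to bound the upper limit from above when $0<\gamma<1/2$. Let $x_n$ be the length of $p(n)-\hat p$ in the norm defined by $A$. In this norm, $G$ has operator norm $1-\gamma$. Fix $\delta>0$. On the event $p(n)\to\hat p$, linearizing \eqref{eq:volterra} and using Lemma~\ref{lem:noise} gives
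\[
nx_n\le(1-\gamma+\delta)\sum_{j<n}x_j+O(\sqrt n\log n).
\]
Since $1-\gamma>1/2$, this recursion yields $\sum_{j<n}x_j=O(n^{1-\gamma+\delta})$, and then $x_n=O(n^{-\gamma+\delta})$.
\end{proof}

\begin{remark}
The exceptional null set depends on $\hat p$. Isolated MVTs form a countable set, so the theorem holds simultaneously for all of them that have $\gamma<1/2$. If $\hat p$ is a nondegenerate local minimum, then $H_n-H(\hat p)$ is comparable to $\|p(n)-\hat p\|^2$. The excess system time then has exponent $2\gamma$, in the same sense.
\end{remark}

\subsection{A comparison with vector quantization and greedy servers}
Centralized learning is far faster. The expected Wasserstein distance between the uniform law on $Q$ and the empirical law of $n$ samples is $O(\sqrt{\log n/n})$ \cite{AKT}. Distance functions are $1$-Lipschitz, so agents placed at an optimal $m$-median of the first $n$ targets have expected excess system time $O(\sqrt{\log n/n})$, uniformly in $m$. Even sending agent $i$ to wait at the $i$-th target gives expected system time $O(m^{-1/2})$ after $m$ targets.

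The median rule is a relative of MacQueen's algorithm \cite{MacQueen}. Darken and Moody \cite{DM} observed experimentally that running-average step sizes can be slow for $k$-means. Tang and Monteleoni \cite{TM} proved upper bounds on the error for finite data sets and prescribed step sizes. Dasgupta, Mahajan and So \cite{DMS} proved convergence of a class of online $k$-means algorithms for densities, and left rates open. Exponential lower bounds for Lloyd's method \cite{Vattani} use specially constructed point sets, whereas our demand is uniform and does not depend on $m$.

For finite-dimensional stochastic approximation with steps $1/n$, it is classical that weak curvature slows convergence \cite{Chung}, and that noise prevents convergence to unstable points \cite{Pemantle}. Proposition~\ref{prop:slow} is in the spirit of these results, for a rule whose state is its entire history. Proposition~\ref{prop:gap} turns it into a bound that holds for every good MVT.

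Finally, Stacey and Kroese \cite{SK} studied the coalescence of greedy servers on a torus and identified it as a source of inefficiency. The contraction in Lemma~\ref{lem:flow} is a related effect. Here it competes with the activation of agents, and this competition produces the scale $m^{1/4}$.

\section{Conclusions}\label{sec:concl}
For uniform demand on a square in the light-load limit, the transient of the Arsie--Frazzoli policies is severe when the fleet is large. From a near-optimal start, the fleet performs like $m^{1/4}$ agents for superpolynomially many targets. From any start, convergence to a given near-optimal MVT has exponent $O(1/m)$. Keeping fresh agents still, as in Remark~\ref{rem:variant}, removes the mechanism behind the first bound but leaves the second intact.

The exponent $1/8$ is exact. We do not claim that the duration exponent $1/50$ or the bound $O(1/m)$ is best possible. Our constants are not optimized, so the bounds say nothing about fleets as small as those simulated in \cite{AF}. We have not determined the eventual system time after the plateau, the transient from a poor initial deployment, or the behavior at fixed $\lambda>0$ over these long horizons.

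\end{document}
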